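\documentclass{amsart}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\defeq}{\coloneqq}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
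\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\T}{^{\mathrm{T}}}
\renewcommand{\arraystretch}{1.3}
\allowdisplaybreaks

\begin{document}

\title{Learning Asymptotics at the Optimal Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Asymptotics Learning Theory (ALT)}, introduced by Efrem, computes the unknown parameters of a proven asymptotic expansion from finitely many terms of a sequence. Of its two sliding least squares methods, one can diverge in every coordinate, and the other is guaranteed to find only the dominant parameter. We show that the same standing hypotheses suffice to compute \emph{all} the parameters by linear least squares, and we determine how fast this can be done. For logarithmico-exponential scales of growth $\exp(o(n^2))$, the optimal rate for each parameter is given in closed form by a finite Blaschke product in the ratios of consecutive terms of the scale. The matching lower bound holds for every method, linear or not. For arbitrary scales, a regularized fit converges and has the least worst-case error up to a factor of two. A single method attains the optimal rates of countably many candidate expansions simultaneously. For the common asymptotic forms of analytic combinatorics, with $k$ parameters and $p$ correction terms in powers of $1/n$, the guarantees from $N$ terms improve by the factor $N^{\max(p,k-1)}$.
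\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Suppose that a sequence is known to have an asymptotic expansion of a given shape, but that the constants in this expansion are unknown. Efrem~\cite{Efrem} named the problem of computing them \emph{Asymptotics Learning Theory (ALT)} and analyzed two methods for it. Here we consider all methods at once and ask:

\vspace{1.5mm}
\noindent\fbox{\parbox{0.97\textwidth}{\centering\emph{How accurately do $N$ terms of a sequence determine each constant in its asymptotic expansion?}}}

\subsection{Motivation}

In analytic combinatorics, one often proves an estimate such as
\begin{equation}\label{eq:intro}
f(n)=\alpha_1 n^{\alpha_2}\alpha_3^n\bigl(1+O(g(n))\bigr)
\end{equation}
by an argument that does not give the values of $\alpha_1,\alpha_2,\alpha_3$. More generally, \cite{Efrem} treats leading terms $\exp(\gamma_1\varphi_1(n)+\dots+\gamma_k\varphi_k(n))$, followed by $p$ correction terms $g_1,\dots,g_p$ and a remainder $O(g_{p+1})$.

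\emph{Sliding Linear Least Squares (sLLSQ)} fits $\log f$ on a window of fixed length. By \cite[Theorem~3.14]{Efrem}, it converges if a rank condition holds and the corrections are small enough to offset the ill-conditioning of the window. For \eqref{eq:intro}, the condition for $\alpha_1$ is $g(n)\,n^2\log n\to0$. When $g(n)=n^{-1/2}$, all three estimates can diverge \cite[\S6.4]{Efrem}. The Tikhonov variant \emph{sT-LLSQ} finds $\gamma_k$ with error $O(\varphi_{k-1}/\varphi_k)$ \cite[Theorem~3.27]{Efrem}. In all the cases tabulated there, however, its other coordinates tend to zero whatever the true parameters are.

These results leave two questions open. Can every parameter always be computed from the given expansion? If so, what is the best possible rate?

\subsection{Related Work}

Fitting an expansion to data is classical, both as direct fitting in series analysis~\cite{Guttmann} and as generalized Richardson extrapolation, which is carried out by the $E$-algorithm of H{\aa}vie~\cite{Havie} and Brezinski~\cite{Brezinski}. Wimp~\cite{Wimp} and Sidi~\cite{Sidi90} analyzed it when the ratios of consecutive terms of the scale have distinct limits. Matos and Pr\'evost~\cite{MP} proved acceleration results for further scales. Sidi~\cite{Sidi97} gave a convergence and stability theory for powers times polynomials in $\log n$, sampled at geometric nodes. Thus the benefit of spreading the samples is well known, and the upper bounds in our Table~\ref{tbl:forms} can also be obtained with such nodes. Van der Hoeven~\cite{vdH} developed extrapolation procedures for transseries. These works study particular procedures. To our knowledge, the optimal rate for a general scale has not been determined.

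Several of our tools are standard. The modulus of Definition~\ref{def:modulus}, and the factor two lost by a fit consistent with the data, come from optimal recovery~\cite{MR}. Passing from worst-case lower bounds to a single bad input follows the idea of Trojan's theorem in information-based complexity~\cite{TWW}. Our weights are approximate Kiefer--Wolfowitz designs~\cite{KW}, computed as in Khachiyan~\cite{Khachiyan}. The bound $\sqrt{2d}$ for least squares on such a design appears in Lattimore, Szepesv\'ari, and Weisz~\cite{LSW}. Automatic selection among countably many extrapolation methods goes back to Delahaye~\cite{Delahaye}.

The model for our closed form is the classical distance formula for exponentials. For distinct constants $z_i\in(-1,1)$, the $\ell^2$-distance from $(z_i^m)_{m\ge0}$ to the span of the other such sequences is
\[
(1-z_i^2)^{-1/2}\prod_{s\ne i}\left|\frac{z_i-z_s}{1-z_iz_s}\right| .
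\]
This is the discrete form of the formula for M\"untz polynomials~\cite{BE}. In our problem the $z_i$ vary with $n$, and they may approach each other and $\pm1$ at many different speeds. We handle this with an analogue of Newman's inequality~\cite{Newman} and an elimination scheme of $E$-algorithm type. The elimination estimates are discrete relatives of Rosenlicht's estimates for logarithmic derivatives~\cite{Rosenlicht}. See also Granata~\cite{Granata} for factorizations attached to asymptotic scales.

\subsection{Summary of Contributions and Outline}

Our main result is a formula for the optimal rate. Divide the functions $g_p,\dots,g_1,\varphi_1,\dots,\varphi_k$ by $|g_{p+1}|$, call the quotients $h_1,\dots,h_{p+k}$, and put $z_i=h_i(N-1)/h_i(N)$. Suppose that all these functions are logarithmico-exponential and that $\log|h_{p+k}(n)|=o(n^2)$. Then the best possible error for $\gamma_j$ from $N$ terms has the exact order
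\begin{equation}\label{eq:headline}
\left|\frac{g_{p+1}(N)}{\varphi_j(N)}\right|\ \prod_{s\ne p+j}\left|\frac{1-z_{p+j}z_s}{z_{p+j}-z_s}\right| .
\end{equation}
This is Corollary~\ref{cor:main}, which combines Theorems~\ref{thm:closed} and~\ref{thm:rCF}.

We use two methods. \emph{Designed Linear Least Squares (dLLSQ)} has a closed-form solution and can compute every parameter under the standing hypotheses of \cite{Efrem} alone. It is optimal for arbitrary scales when the corrections are closed under multiplication, as they are for $p=0$ and for powers of $1/n$ (Theorem~\ref{thm:dLLSQ}). \emph{Regularized Chebyshev Fitting (rCF)} handles arbitrary corrections, at the price of a non-convex problem (Theorem~\ref{thm:rCF}).

Section~\ref{subsec:unknown} treats corrections that are not known in advance. Sections~\ref{sec:applications} and~\ref{sec:comparison} contain applications and the comparison with \cite{Efrem}. Background and the longer proofs are in the appendices.

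\subsection{Notation}

Vectors and matrices are boldface. We write $\bv\cdot\bh$ for the inner product and $\|\cdot\|$ for the maximum norm. The symbols $O$, $o$, $\Omega$, $\Theta$ and $\sim$ refer to $n\to\infty$ or $N\to\infty$, and implied constants may depend on $f$. Inequalities between sequences are meant for large $n$, unless a range is given. For a sequence $a$, we put
\[
\nabla a(n)\defeq a(n)-a(n-1),\qquad Z(a)(n)\defeq\frac{a(n-1)}{a(n)} ,
\]
the latter when $a$ is eventually nonzero. Note that $Z(ab)=Z(a)Z(b)$. We call $a$ \emph{non-summable} if $\sum_n|a(n)|=\infty$.

\section{Optimal Rates in Asymptotics Learning Theory}

\subsection{The General Problem}

Fix integers $k\ge1$ and $p\ge0$. A sequence $f\colon\NN\to\RR_{\ge0}$ is \emph{admissible} if, for some real constants $\alpha_j$ and $\beta_l$,
\begin{equation}\label{eq:expansion}
f(n)=\exp\Bigl(\sum_{j=1}^k\varphi_j(n)u_j(\alpha_j)\Bigr)\Bigl(1+\sum_{l=1}^p\beta_lg_l(n)+O(g_{p+1}(n))\Bigr).
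\end{equation}
The functions $\varphi_j$, $g_l$, $u_j$ are given. The numbers $\alpha_j$, $\beta_l$ and the constant in the $O$-term are not. The following hypotheses are those of \cite[Assumptions~3.1--3.3]{Efrem}, and they are in force throughout.

\begin{assumption}\label{ass:standing}
We have $\varphi_1=\Omega(1)$ and $\varphi_j=o(\varphi_{j+1})$ for $j<k$. Also, $g_1=o(1)$ and $g_{l+1}=o(g_l)$ for $l\le p$. Each $u_j$ is a differentiable bijection from an open interval onto $\RR$, with nonzero derivative.
\end{assumption}

We put $r\defeq|g_{p+1}|$ and fix $n_0$ such that $r(n)>0$ for $n\ge n_0$.\footnote{If $g_{p+1}$ has infinitely many zeros, we replace it by a positive majorant that still satisfies Assumption~\ref{ass:standing}. Optimality then refers to this majorant.} Let $\gamma_j\defeq u_j(\alpha_j)$ and $d\defeq p+k$. We list the corrections in increasing order, $\bg\defeq(g_p,\dots,g_1)$ and $\bbeta\defeq(\beta_p,\dots,\beta_1)$, and set
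\[
\bpsi\defeq(\bg,\bphi),\qquad \btheta\defeq(\bbeta,\bgamma),\qquad \bh\defeq\bpsi/r .
\]
A general point of $\RR^d$ is written $\bv=(\bc,\by)$, so that $v_{p+j}=y_j$.

The vector $\btheta$ is determined by $f$; cf.\ \cite[Proposition~3.6]{Efrem}. Indeed, two expansions give $(\bgamma-\bgamma')\cdot\bphi=o(1)$, so $\bgamma=\bgamma'$. Then $(\bbeta-\bbeta')\cdot\bg=O(r)$, so $\bbeta=\bbeta'$.

\begin{definition}[Optimal rate]
A \emph{method} is any sequence of maps that assign an estimate $\by_N\in\RR^k$ to $(f(1),\dots,f(N))$. A positive sequence $\varepsilon(N)$ is an \emph{attainable rate} for $\gamma_j$ if some method satisfies $y_{j,N}-\gamma_j=O(\varepsilon(N))$ for every admissible $f$. It is the \emph{optimal rate} if, in addition, $\varepsilon=O(\varepsilon')$ for every attainable rate $\varepsilon'$.
\end{definition}

An optimal rate is unique up to $\Theta$. With $x_{j,N}\defeq u_j^{-1}(y_{j,N})$, we have $x_{j,N}-\alpha_j=\Theta(y_{j,N}-\gamma_j)$ whenever either side tends to zero \cite[Proposition~3.7]{Efrem}. Hence all the rates and optimality statements below hold for $\alpha_j$ as well.

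\subsection{The Modulus of a Scale}

\begin{definition}\label{def:modulus}
Sequences $h_1,\dots,h_d$ form a \emph{divergent scale} if $|h_1|\to\infty$ and $h_i=o(h_{i+1})$ for $i<d$. For such a scale, we define
\[
\cB_N\defeq\{\bv\in\RR^d:|\bv\cdot\bh(n)|\le1\text{ for }n_0\le n\le N\},\qquad
\omega_i(N)\defeq\sup_{\bv\in\cB_N}|v_i| .
\]
\end{definition}

By Assumption~\ref{ass:standing}, $\bh=\bpsi/r$ is a divergent scale.

\begin{lemma}\label{lem:modulus}
For every divergent scale, $\omega_i(N)>0$ and $\omega_i(N)\to0$. Replacing $n_0$ by a larger constant does not change $\cB_N$ for large $N$.
\end{lemma}

\begin{proof}
The set $\cB_N$ is a closed convex neighborhood of $\mathbf0$. If $\bv\ne\mathbf0$, then $|\bv\cdot\bh(n)|\to\infty$. So, for each $\varepsilon>0$, the decreasing compact sets $\cB_N\cap\{\|\bv\|=\varepsilon\}$ have empty intersection, and they are eventually empty. By convexity, $\cB_N\subset\{\|\bv\|<\varepsilon\}$ for large $N$. The same holds with any larger starting index. The finitely many omitted constraints are then satisfied automatically for large $N$.
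\end{proof}

\section{Theoretical Analysis and Main Results}

\subsection{Designed Linear Least Squares (dLLSQ)}

Taking logarithms makes the problem linear in all the unknowns under the following hypothesis.

\begin{assumption}[Closed corrections]\label{ass:closed}
For all $l,l'\le p$, the product $g_lg_{l'}$ is a linear combination of $g_1,\dots,g_p$, up to $O(r)$.
\end{assumption}

This is vacuous for $p=0$. It holds for every $p$ when $g_l(n)=n^{-l\delta}$ with $\delta>0$.

\begin{lemma}\label{lem:log}
Under Assumption~\ref{ass:closed}, there are polynomial maps $\Lambda,E\colon\RR^p\to\RR^p$ such that, uniformly for bounded $\bc$,
\[
\log(1+\bc\cdot\bg)=\Lambda(\bc)\cdot\bg+O(r),\qquad \exp(\bc\cdot\bg)=1+E(\bc)\cdot\bg+O(r).
\]
\end{lemma}

\begin{proof}
Since $g_1g_l=o(g_l)$, the representation of $g_1g_l$ involves only $g_{l+1},\dots,g_p$. Hence $g_1g_l=O(g_{l+1})$, and so $g_1^{p+1}=O(r)$. Now expand both functions to degree $p$, and reduce each monomial by Assumption~\ref{ass:closed}.
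\end{proof}

We replace the sliding window by weights on all the available terms. For nonnegative weights $w(n_0),\dots,w(N)$ with sum one, let $\bM\defeq\sum_nw(n)\bh(n)\bh(n)\T$. We call $w$ a \emph{design} if $\bM$ is invertible and
\begin{equation}\label{eq:design}
\bh(n)\T\bM^{-1}\bh(n)\le2d\qquad(n_0\le n\le N).
\end{equation}

\begin{lemma}[cf.\ \cite{KW,Khachiyan}]\label{lem:design}
If $\bh(n_0),\dots,\bh(N)$ span $\RR^d$, then a design exists. It can be found in $O(d^3N\log N)$ arithmetic operations.
\end{lemma}

\begin{proof}
Start with uniform weights, and let $t=1/(2d)$. While \eqref{eq:design} fails at some $n$, multiply all weights by $1-t$ and add $t$ to $w(n)$. This multiplies $\det\bM$ by
\[
(1-t)^{d-1}\bigl(1-t+t\,\bh(n)\T\bM^{-1}\bh(n)\bigr)>(1-t)^{d-1}(2-t)>1.06,
\]
where we used $(1-t)^{d-1}\ge e^{-1/2}$ for $d\ge2$. Every possible $\bM$ is at most $N$ times the initial matrix in the Loewner order. Hence there are $O(d\log N)$ steps, each of cost $O(d^2N)$.
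\end{proof}

By Lemma~\ref{lem:modulus}, the spanning condition holds for large $N$, so no rank assumption is needed. Put $b(n)\defeq\log f(n)$, with $b(n)\defeq0$ at the finitely many zeros of $f$. Given a design, the dLLSQ problem is
\begin{equation}\label{eq:dLLSQ}
\operatorname*{minimize}_{\bv\in\RR^d}\ \sum_{n=n_0}^Nw(n)\left(\frac{\bv\cdot\bpsi(n)-b(n)}{r(n)}\right)^2 .
\end{equation}

\begin{theorem}[The dLLSQ method]\label{thm:dLLSQ}
Under Assumption~\ref{ass:closed}, the following statements hold for large $N$ and all $j\in\{1,\dots,k\}$.
\begin{enumerate}[label={\arabic*.}]
\item Problem~\eqref{eq:dLLSQ} has the unique solution
\[
(\bc_N^*,\by_N^*)=\bM^{-1}\sum_{n=n_0}^N w(n)\bh(n)\frac{b(n)}{r(n)} .
\]
\item For admissible $f$, let $C$ be the supremum of $|b-\Lambda(\bbeta)\cdot\bg-\bgamma\cdot\bphi|/r$ over $n\ge n_0$. Then $C<\infty$ and
\begin{equation}\label{eq:dLLSQ-error}
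|y_{j,N}^*-\gamma_j|\le\sqrt{2d}\,C\,\omega_{p+j}(N)=o(1).
\end{equation}
\item The sequence $\omega_{p+j}$ is the optimal rate for $\gamma_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:dLLSQ}.
\end{proof}

\begin{remark}
Every expansion \eqref{eq:expansion} can be truncated to $p=0$. Consequently, dLLSQ computes \emph{all} the parameters under Assumption~\ref{ass:standing} alone, however irregular the scales are. The method is also stable, since relative errors of size $O(r(n))$ in the data only change $C$. If a bound for $C$ is known, then \eqref{eq:dLLSQ-error} is an explicit error bound, because $\omega_{p+j}(N)$ is the value of a linear program.
\end{remark}

\subsection{The Optimal Rate in Closed Form}

Identify sequences that agree for large $n$. Let $\cH$ be a field of such germs that contains $\RR$, is closed under $a(n)\mapsto a(n-1)$, and whose nonzero elements are eventually positive or eventually negative. The main example consists of the \emph{logarithmico-exponential} functions (see Appendix~\ref{app:background}).

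\begin{definition}
An eventually nonzero sequence $a$ is \emph{regular} if $Z(a)\in\cH$ and $\log|a(n)|=o(n^2)$. A scale is regular if all its members are.
\end{definition}

For the main example, the sequences $n^{\sigma}$, $\log\log n$, $e^{\sqrt n}$, $n!$ and $(-1)^n$ are regular, and so are their products and quotients. Regularity concerns only the given functions. The actual remainder in \eqref{eq:expansion} may still oscillate arbitrarily.

For a regular divergent scale, put $z_i\defeq Z(h_i)$. Then $1>|z_1|>\dots>|z_d|>0$ eventually, and we define
\begin{equation}\label{eq:rho}
\varrho_{is}\defeq\frac{|z_i-z_s|}{1-z_iz_s},\qquad \rho_i\defeq\frac1{|h_i|}\prod_{s\ne i}\frac1{\varrho_{is}} .
\end{equation}

\begin{theorem}[The product formula]\label{thm:closed}
There is a constant $K_d$, depending only on $d$, such that the following statements hold for every regular divergent scale $h_1,\dots,h_d$ and every $i$.
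\begin{enumerate}[label={\arabic*.}]
\item The modulus satisfies
\[
3^{1-d}\le\liminf_{N\to\infty}\frac{\omega_i(N)}{\rho_i(N)}\le\limsup_{N\to\infty}\frac{\omega_i(N)}{\rho_i(N)}\le K_d .
\]
\item We have $\rho_i(N)=|h_i(N)|^{-1+o(1)}$ and $|h_i(N+1)|=|h_i(N)|^{1+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:closed}.
\end{proof}

\begin{remark}
If $\gamma_j$ were the only unknown, its optimal rate would be $r/|\varphi_j|=1/|h_{p+j}|$. Each further unknown multiplies this by one factor $1/\varrho_{p+j,s}$, which does not depend on the remaining ones.
\end{remark}

\subsection{Regularized Chebyshev Fitting (rCF)}

Without Assumption~\ref{ass:closed}, the problem is nonlinear. For example, no finite number of powers of $1/\log n$ represents $\log(1+1/\log n)$ up to $O(1/n)$. In general, we minimize over $\bv=(\bc,\by)\in\RR^d$ the loss
\begin{equation}\label{eq:rCF}
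R_N(\bv)\defeq\max\left\{\|\bv\|,\ \max_{n_0\le n\le N}\frac{|f(n)e^{-\by\cdot\bphi(n)}-1-\bc\cdot\bg(n)|}{r(n)}\right\}.
\end{equation}
It is continuous and coercive, so a minimizer exists. We call $\{\bv_N\}$ a \emph{fitting sequence} if $R_N(\bv_N)=O(1)$. For admissible $f$, we have $R_N(\btheta)=O(1)$. Hence minimizers form a fitting sequence, and so do points that are optimal only up to a constant factor.

\begin{theorem}[The rCF method]\label{thm:rCF}
Let $f$ be admissible, let $\bv_N=(\bc_N,\by_N)$ be a fitting sequence, and let $j\in\{1,\dots,k\}$.
\begin{enumerate}[label={\arabic*.}]
\item For arbitrary scales, $\bv_N\to\btheta$. Moreover, fix $C>0$ and consider all admissible sequences with $\sup_NR_N(\btheta)\le C$. For large $N$, the worst-case error in $\gamma_j$ of a minimizer of \eqref{eq:rCF} over this class is at most twice that of any method.
\item Under Assumption~\ref{ass:closed}, $y_{j,N}-\gamma_j=O(\omega_{p+j}(N))$.
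\item If $\bh$ is regular and $g_1,\dots,g_p\in\cH$, then $y_{j,N}-\gamma_j=O(\rho_{p+j}(N))$, and $\rho_{p+j}$ is the optimal rate for $\gamma_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rCF}.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that all $\varphi_j$ and $g_l$ are logarithmico-exponential, and that $\log|\varphi_k(n)/g_{p+1}(n)|=o(n^2)$. Then \eqref{eq:headline} is the optimal rate for $\gamma_j$ and for $\alpha_j$. It is attained by rCF, and also by dLLSQ under Assumption~\ref{ass:closed}.
\end{corollary}

\begin{proof}
We have $h_i\in\cH$ and $1\le|h_i|\le|h_d|$, so $\bh$ is regular. Apply Theorems~\ref{thm:dLLSQ}, \ref{thm:closed} and~\ref{thm:rCF}.
\end{proof}

\subsection{Unknown Correction Terms}\label{subsec:unknown}

The functions $g_l$ are part of the input in ALT, although the sliding methods do not use them. We now show that they need not be specified in advance.

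\begin{proposition}[Adaptation]\label{prop:adapt}
Fix $\bphi$ and a countable list of correction scales $(g_1,\dots,g_{p+1})$, of arbitrary orders $p$. Suppose that each satisfies the hypothesis of Statement~2 or~3 of Theorem~\ref{thm:rCF}. Then a single method attains the optimal rates for all the scales in the list.
\end{proposition}

\begin{proof}
Let $R_N^{(a)}$ be the loss for the $a$-th scale, with an empty maximum read as zero. Put $\Phi_{a,N}(\by)\defeq\min_{\bc}R_N^{(a)}(\bc,\by)$. This is continuous in $\by$, nondecreasing in $N$, and at least $\|\by\|$. Hence $\sum_a2^{-a}\arctan\Phi_{a,N}$ has a minimizer $\by_N$.

Let $f$ be admissible for at least one scale, and put $L_a\defeq\lim_N\Phi_{a,N}(\bgamma)\in[0,\infty]$. We claim that $\liminf_N\Phi_{a,N}(\by_N)\ge L_a$. If this lower limit is a finite number $L'$, compactness gives a point $(\bc,\by)$ with $R_M^{(a)}(\bc,\by)\le L'$ for all $M$. Then $f\sim e^{\by\cdot\bphi}$, so $\by=\bgamma$ and $L_a\le L'$.

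The minimized sums are at most $\sum_a2^{-a}\arctan L_a$. Fatou's lemma, applied to all terms but one, therefore gives $\Phi_{a,N}(\by_N)\to L_a$ for every $a$. If $f$ is admissible for the $a$-th scale, then $L_a<\infty$. So $\by_N$ extends to a fitting sequence for that scale, and Theorem~\ref{thm:rCF} applies.
\end{proof}

For convergence alone, no information about the remainder is needed.

\begin{proposition}\label{prop:norate}
There is a weighted linear least squares method, depending only on $\bphi$, that converges to $\bgamma$ whenever $f\sim e^{\bgamma\cdot\bphi}$.
\end{proposition}

\begin{proof}
Fix $L$ with $L\liminf|\varphi_1|>1$. If $\|\by\|=L$, then $\liminf|\by\cdot\bphi|>1$. As in Lemma~\ref{lem:modulus}, for each fixed $M$ and all large $N$,
\[
\{\by:|\by\cdot\bphi(n)|\le1\text{ for }M\le n\le N\}\subset\{\|\by\|\le L\}.
\]
Let $M(N)\le N$ be the largest $M$ for which this inclusion holds, so that $M(N)\to\infty$. Use \eqref{eq:dLLSQ} on $[M(N),N]$ with $\bpsi=\bphi$ and $r=1$. The proof of \eqref{eq:dLLSQ-error} bounds the error by $\sqrt{2k}\,L\sup_{n\ge M(N)}|b(n)-\bgamma\cdot\bphi(n)|$, which tends to zero.
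\end{proof}

\section{Applications in Analytic Combinatorics}\label{sec:applications}

Let $r(n)=n^{-\sigma}$ and $\psi_i(n)=n^{a_i}(\log n)^{b_i}$, with $a_i+\sigma>0$ for all $i$. Then
\[
-\log z_i=(a_i+\sigma)\nabla\log N+b_i\nabla\log\log N .
\]
So $1-z_iz_s=\Theta(1/N)$. The difference $z_i-z_s$ is $\Theta(1/N)$ if $a_i\ne a_s$, and $\Theta(1/(N\log N))$ otherwise. Therefore
\begin{equation}\label{eq:powerlog}
\rho_i=\Theta\left(\frac{r(N)}{\psi_i(N)}(\log N)^{\nu_i-1}\right),\qquad\nu_i\defeq\#\{s:a_s=a_i\}.
\end{equation}
Table~\ref{tbl:forms} lists the result for the eleven asymptotic forms of \cite[Table~3]{Efrem}. If the $g_l$ are arbitrary negative powers of $n$, we can insert their missing products to satisfy Assumption~\ref{ass:closed}. By \eqref{eq:powerlog}, this does not change the rates. Thus dLLSQ attains all the rates in the table.

\begin{table}[ht]
\centering
\caption{If all $g_l$ are negative powers of $n$, then the optimal rate for $\alpha_j$ is $\pi_j(N)\,r(N)$. Here $\xi\in\{1,\frac23,\frac12,\frac13\}$.}\label{tbl:forms}
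\begin{tabular}{|l|l|l|}
\hline
\textbf{Form}&\textbf{Leading term}&$\pi_1,\dots,\pi_k$\\\hline
AF-1&$\alpha_1n^{\alpha_2}\alpha_3^nn^{\alpha_4n}$&$\log N,\ 1,\ N^{-1}\log N,\ N^{-1}$\\\hline
AF-2 to AF-5&$\alpha_1n^{\alpha_2}\alpha_3^{n^\xi}$&$\log N,\ 1,\ N^{-\xi}$\\\hline
AF-6 to AF-9&$\alpha_1\alpha_2^{n^\xi}$&$1,\ N^{-\xi}$\\\hline
AF-10&$\alpha_1n^{\alpha_2}$&$\log N,\ 1$\\\hline
AF-11&$\alpha_1$&$1$\\\hline
\end{tabular}
\end{table}

\begin{remark}[Other remainders]\label{rem:remainders}
Let $p=0$. If $r(n)=\exp(-cn^\eta)$ with $c>0$ and $0<\eta\le1$, then $1-z_iz_s=\Theta(N^{\eta-1})$. For the forms in Table~\ref{tbl:forms}, the optimal rate becomes $N^{\eta(k-1)}\pi_j\,r$. If instead $r(n)=1/\log n$ in \eqref{eq:intro}, then $\bh=(\log n,\log^2n,n\log n)$ and all the factors $1/\varrho_{is}$ are bounded. The optimal rates are $1/\log N$, $1/\log^2N$ and $1/(N\log N)$. In particular, the factor $\log N$ for $\alpha_1$ disappears.
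\end{remark}

\begin{remark}[A nonlinear example]
Let $f(n)=\alpha_1n^{\alpha_2}\alpha_3^n(1+\beta_1/\log n+O(1/n))$. Assumption~\ref{ass:closed} fails, but Corollary~\ref{cor:main} applies. By \eqref{eq:powerlog}, the optimal rates are $N^{-1}\log^2N$, $N^{-1}\log N$ and $N^{-2}$.
\end{remark}

\section{Comparison with the Sliding Methods}\label{sec:comparison}

Let $\bA$ be the matrix of values of $\bphi$ on a window of fixed length ending at $N$. Let $\bar{\bg}_l$ be the vector of values of $g_l$ on this window, and suppose that $\bA$ has rank $k$. For $(\bc,\by)\in\cB_N$, we have $\by=\bA^\dagger\bA\by$ and $\|\bc\|=o(1)$. The constraints on the window then give
\[
\omega_{p+j}(N)\le\|\bA^\dagger(j,:)\|_2\,\|\bar{\bg}_{p+1}\|_2+o(1)\sum_{l=1}^p|\bA^\dagger(j,:)\bar{\bg}_l| ,
\]
where $\bA^\dagger(j,:)$ is the $j$-th row of the pseudoinverse. For $p=0$, the right-hand side is the estimate $\vartheta_j$ of \cite[Theorem~3.14]{Efrem}. The single constraint at $n=N$ gives $\omega_d=o(\varphi_{k-1}/\varphi_k)$, with $\varphi_0\defeq1$. So the universal rate of \cite[Theorem~3.27]{Efrem} is strictly improved for every scale.

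Now consider the forms in Table~\ref{tbl:forms}, with $g_l(n)=n^{-l}$. The sLLSQ estimates in \cite[Tables~4 and~5]{Efrem} are $\pi_jN^{k-1}r$ for $p=0$, and $\pi_j\max(N^{-1},N^{k-1}r)$ for $1\le p\le3$. The optimal rate $\pi_jr$ is smaller by the factor
\[
N^{\max(p,\,k-1)} .
\]
Take, for instance, the second-order expansion of the Catalan numbers used in \cite[\S6.2]{Efrem}. The guarantees $(N^{-1}\log N,N^{-1},N^{-2})$ become $(N^{-3}\log N,N^{-3},N^{-4})$. For the remainders $\exp(-cn^\eta)$ of Remark~\ref{rem:remainders}, the gain is $N^{(1-\eta)(k-1)}$, so sLLSQ is already optimal when $\eta=1$.

Table~\ref{tbl:counter} treats the example of complete divergence in \cite[\S6.4]{Efrem}, namely $f(n)=7n^{1/3}(5/2)^n(1+(-1)^n/\sqrt n)$. Here dLLSQ is told only that the remainder is $O(n^{-1/2})$.

\begin{table}[ht]
\centering
\caption{Errors in the example of complete divergence. The first two rows are from \cite{Efrem}.}\label{tbl:counter}
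\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Method}&$\gamma_1$&$\gamma_2$&$\gamma_3$\\\hline
sLLSQ&$\Theta(N^{3/2}\log N)$&$\Theta(N^{3/2})$&$\Theta(N^{1/2})$\\\hline
sT-LLSQ&$\Theta(1)$&$\Theta(1)$&$\Theta(N^{-1}\log N)$\\\hline
dLLSQ&$O(N^{-1/2}\log N)$&$O(N^{-1/2})$&$O(N^{-3/2})$\\\hline
\end{tabular}
\end{table}

Finally, \cite[Remark~3.23]{Efrem} considers $\bphi=(1,n)$, $g_1=(-1)^n/n$ and $g_2=n^{-2}$. There, the guarantee for $\gamma_1$ is $O(1/N)$ for a window of length three and only $O(1)$ for length four. Assumption~\ref{ass:closed} holds and $\bh=((-1)^nn,n^2,n^3)$ is regular. So dLLSQ attains the optimal rates, which are $N^{-2}$ and $N^{-3}$.

\section{Final Remarks and Open Problems}

Every parameter of the expansion \eqref{eq:expansion} can be learned, and for logarithmico-exponential scales of growth $\exp(o(n^2))$ the optimal rate is \eqref{eq:headline}. Our analysis is purely theoretical, and it leaves some questions open.
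\begin{itemize}
\item The loss \eqref{eq:rCF} is not convex. Can a fitting sequence be computed efficiently when Assumption~\ref{ass:closed} fails? The same question applies to the method of Proposition~\ref{prop:adapt}.
\item Does $\omega_i/\rho_i$ converge, and what is its limit? We have not tried to optimize $K_d$.
\item What replaces \eqref{eq:headline} without the growth condition, or for corrections such as $\cos(n\theta)/n$ that come from complex singularities?
\end{itemize}

\appendix

\section{Mathematical Background}\label{app:background}

The logarithmico-exponential functions are built from real constants and the variable by field operations, exponentials, and logarithms of eventually positive functions. By Hardy's theorem~\cite[Chapter~III]{Hardy}, each is eventually positive, eventually negative, or eventually zero. The class is clearly closed under shifts, so it is an example of the field $\cH$. See Boshernitzan~\cite{Bosh} for such fields of sequences in general.

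If $a\in\cH$, then $\nabla a\in\cH$. So $a$ is eventually monotone and has a limit in $[-\infty,\infty]$. We use this repeatedly.

\begin{lemma}\label{lem:basic}
Let $\kappa,t\in\cH$. If $\kappa$ is bounded and $\kappa t$ is non-summable, then $Z(\kappa)=1+o(t)$.
\end{lemma}

\begin{proof}
Since $\kappa$ is bounded and eventually monotone, $\sum|\nabla\kappa|<\infty$. The limit of $\nabla\kappa/(\kappa t)\in\cH$ must therefore be zero. Finally, $Z(\kappa)=1-\nabla\kappa/\kappa$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $Z(a)\in\cH$. Then $a$ is regular if and only if $Z(Z(a))\to1$.
\end{lemma}

\begin{proof}
The sequence $\log Z(Z(a))=\nabla^2\log|a|$ has a limit in $[-\infty,\infty]$. By the Stolz--Ces\`aro theorem, applied twice, $2n^{-2}\log|a(n)|$ has the same limit.
\end{proof}

\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:dLLSQ}}\label{app:dLLSQ}

Both of our optimality statements rest on the next lemma.

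\begin{lemma}\label{lem:adversary}
Let $\cU\subseteq\RR^d$ be open and nonempty, and let $\ell(n;\cdot)\colon\cU\to\RR$ be continuous for each $n\ge n_1$, where $n_1\ge n_0$. Let $\varepsilon(N)>0$. Suppose that every $\bv=(\bc,\by)\in\cU$ has the following properties.
\begin{enumerate}[label={(\alph*)}]
\item If $b(n)=\ell(n;\bv)+O(r(n))$, then $e^b$ is admissible with $\bgamma=\by$.
\item There are vectors $\be_N\to\mathbf0$ such that, for large $N$, $e_{p+j,N}\ge\varepsilon(N)$ and
\[
|\ell(n;\bv\pm\be_N)-\ell(n;\bv)|\le2r(n)\qquad(n_1\le n\le N).
\]
\end{enumerate}
Then $\varepsilon=O(\varepsilon')$ for every attainable rate $\varepsilon'$ for $\gamma_j$.
\end{lemma}

\begin{proof}
Suppose that a method attains $\varepsilon'$, and that $\varepsilon'/\varepsilon\to0$ along an infinite set $\mathcal N$. We construct a sequence $b$, integers $N_s$, and nested closed balls $\mathcal K_s\subset\cU$ with centers $\bv_s$ and positive radii. Start with any such $\mathcal K_0$, with $N_0=n_1-1$, and with $b(n)=0$ for $n\le N_0$.

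Given stage $s$, choose $N=N_{s+1}>N_s$ in $\mathcal N$ so large that (b) holds at $\bv_s$ and both points $\bv_s\pm\be_N$ are interior to $\mathcal K_s$. Put $b(n)=\ell(n;\bv_s)$ for $N_s<n\le N$. This fixes the estimate $y_{j,N}$ that the method produces from $e^b$. Let $\bv_{s+1}$ be one of $\bv_s\pm\be_N$ whose $(p+j)$-th coordinate differs from $y_{j,N}$ by at least $\varepsilon(N)$. By continuity, we can choose $\mathcal K_{s+1}\subset\mathcal K_s$ so small that every $\bv\in\mathcal K_{s+1}$ satisfies
\[
|v_{p+j}-y_{j,N}|\ge\varepsilon(N)/2,\qquad|b(n)-\ell(n;\bv)|\le3r(n)\quad(N_s<n\le N).
\]

Take $\bv\in\bigcap_s\mathcal K_s$. By (a), $e^b$ is admissible with $\gamma_j=v_{p+j}$. The error at each $N_s$ with $s\ge1$ is at least $\varepsilon(N_s)/2$. So it is not $O(\varepsilon')$, a contradiction.
\end{proof}

\subsubsection*{Proof of Statement 1}
The normal equations have the invertible matrix $\bM$.

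\subsubsection*{Proof of Statement 2}
Lemma~\ref{lem:log} gives $C<\infty$. Put $\tilde{\btheta}=(\Lambda(\bbeta),\bgamma)$ and $\be=(\bc_N^*,\by_N^*)-\tilde{\btheta}$. In $\ell^2(w)$, the sequence $\be\cdot\bh$ is the orthogonal projection of $(b-\tilde{\btheta}\cdot\bpsi)/r$ onto the span of the $h_i$. Hence $\be\T\bM\be\le C^2$. By the Cauchy--Schwarz inequality and \eqref{eq:design},
\[
|\be\cdot\bh(n)|^2\le(\be\T\bM\be)\,\bh(n)\T\bM^{-1}\bh(n)\le2dC^2\qquad(n_0\le n\le N).
\]
Thus $\be\in\sqrt{2d}\,C\,\cB_N$. Together with Lemma~\ref{lem:modulus}, this gives \eqref{eq:dLLSQ-error}.

\subsubsection*{Proof of Statement 3}
Apply Lemma~\ref{lem:adversary} with $\cU=\RR^d$, $\ell(n;\bv)=\bv\cdot\bpsi(n)$ and $\varepsilon=\omega_{p+j}$. Property (a) follows from Lemma~\ref{lem:log}. For (b), let $\be_N$ maximize the $(p+j)$-th coordinate on $\cB_N$.

\subsection{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

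We eliminate the members of the scale one at a time by first-order difference operators. The key point is that this preserves, asymptotically, all the differences $z_i-z_j$.

Adjoin $h_0\defeq1$, so that $z_0=1$. A finite family of regular sequences containing $h_0$ is \emph{separated} if $1-z_i/z_j$ is non-summable for all $i\ne j$. A regular divergent scale together with $h_0$ is separated, since otherwise some $h_i/h_j$ would have a finite nonzero limit. Also, for $i<j$, the element $|z_j/z_i|-1$ of $\cH$ is eventually negative, because $|h_j/h_i|\to\infty$. This justifies the ordering stated before \eqref{eq:rho}.

\begin{lemma}[Elimination]\label{lem:elim}
Let $(h_i)$ be separated and let $s\ne0$. Define
\[
TP(n)\defeq\frac{P(n-1)-z_s(n)P(n)}{1-z_s(n)},\qquad h_i'\defeq Th_i=h_i\,\frac{z_i-z_s}{1-z_s}.
\]
Then $h_s'=0$, $h_0'=1$, and $(h_i')_{i\ne s}$ is separated. Moreover, with $z_i'\defeq Z(h_i')$,
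\[
z_i'\sim z_i,\qquad z_i'-z_j'\sim z_i-z_j\qquad(i,j,s\text{ distinct}).
\]
\end{lemma}

\begin{proof}
We first show that $Z(z_j-z_i)\to1$ for any $i\ne j$. By symmetry, we may assume that $z_i/z_j$ is bounded. Write $z_j-z_i=z_j(1-z_i/z_j)$. Lemma~\ref{lem:regular} applies to the first factor, and Lemma~\ref{lem:basic} with $t=1$ applies to the second. Consequently,
\[
z_i'=z_i\,\frac{Z(z_i-z_s)}{Z(z_0-z_s)}\sim z_i .
\]
In particular, $z_i'\in\cH$ and $Z(z_i')\to1$, so $h_i'$ is regular.

If $z_i/z_j$ does not tend to $1$, then $|z_i|+|z_j|=O(z_i-z_j)$, and $z_i'-z_j'\sim z_i-z_j$ follows at once. Suppose then that $z_i/z_j\to1$, and put
\[
t\defeq1-\frac{z_i}{z_j},\qquad\kappa\defeq\frac{z_i-z_s}{z_j-z_s}.
\]
After interchanging $i$ and $j$ if necessary, $\kappa$ is bounded. We claim that $\kappa t$ is non-summable. This is clear if the limit of $\kappa$ is nonzero. If $\kappa\to0$, then
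\[
\kappa t=(1-\kappa)\frac{z_i-z_s}{z_j}\sim1-\frac{z_s}{z_i},
\]
which is non-summable. Lemma~\ref{lem:basic} now gives $Z(\kappa)=1+o(t)$. Therefore
\[
1-z_i'/z_j'=1-(1-t)Z(\kappa)\sim t,
\]
and multiplication by $z_j'\sim z_j$ gives the assertion. In both cases $1-z_i'/z_j'\sim1-z_i/z_j$, so the new family is separated.
\end{proof}

We can thus eliminate distinct indices $s_1,\dots,s_m$ of a regular divergent scale in succession. A sequence $P_0$ is transformed into $P_1,\dots,P_m$, where
\begin{equation}\label{eq:rec}
\begin{gathered}
P_{l-1}(n-1)=\zeta_l(n)P_{l-1}(n)+(1-\zeta_l(n))P_l(n),\\
\zeta_l\in\cH,\qquad \zeta_l\sim z_{s_l},\qquad 1-\zeta_l\sim1-z_{s_l}.
\end{gathered}
\end{equation}
Each surviving $h_i$ is transformed into
\begin{equation}\label{eq:image}
h_i'\sim h_i\prod_{l=1}^m\frac{z_i-z_{s_l}}{1-z_{s_l}} .
\end{equation}

Suppose that all the surviving $z_i$ are positive. For survivors $0\le i<j$, the ratio $z_j'/z_i'$ then lies in $(0,1)$, and $1-z_j'/z_i'$ is non-summable. So $|h_j'/h_i'|\to\infty$, and the survivors again form a regular divergent scale. Since $1-z_iz_j=(1-z_i)+z_i(1-z_j)$ is a sum of positive terms, we also have $1-z_i'z_j'\sim1-z_iz_j$. Hence the quantity \eqref{eq:rho} for the new scale satisfies
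\begin{equation}\label{eq:newrho}
\rho_i'\sim\rho_i\prod_{l=1}^m\frac{1-z_{s_l}}{1-z_iz_{s_l}} .
\end{equation}
Each factor is at most $1$ if $z_{s_l}>0$, and at most $2$ if $z_{s_l}<0$.

\begin{lemma}[A Newman-type inequality]\label{lem:newman}
Let $h_1,\dots,h_d$ be a regular divergent scale with all $z_i>0$, and let $\tau\defeq1-z_d$. Eliminate all $d$ indices in any order. For $P_0=\bv\cdot\bh$, put
\[
X_m\defeq\kappa_mP_m,\qquad\kappa_m\defeq\prod_{l=1}^m\frac{1-\zeta_l}{\tau}\qquad(0\le m\le d).
\]
Then there is $n_1\ge n_0$ such that, for all large $N$ and all $\bv\in\cB_N$,
\[
|X_m(n)|\le L_d\defeq72^{d(d-1)/2}\qquad(n_1\le n\le N,\ 0\le m\le d).
\]
\end{lemma}

\begin{proof}
Each $1-\zeta_l$ is positive, non-summable, and at most $(1+o(1))\tau$. Lemma~\ref{lem:basic}, applied to each factor of $\kappa_m$ with $t=\tau$, gives $Z(\kappa_m)=1+o(\tau)$. Multiplying \eqref{eq:rec} by $\kappa_{m-1}(n-1)$, we get
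\[
X_{m-1}(n-1)=Z(\kappa_{m-1})(n)\bigl(\zeta_m(n)X_{m-1}(n)+\tau(n)X_m(n)\bigr).
\]
Thus there is $n_1$ such that all these sequences are defined for $n\ge n_1$ and, for $n>n_1$, we have $\tau>0$ and
\begin{equation}\label{eq:system}
\nabla X_{m-1}=\tau\,(\xi_mX_{m-1}-\eta_mX_m),\qquad|\xi_m|\le2,\quad\tfrac12\le\eta_m\le2 .
\end{equation}
Choose $n_2$ with $\sum_{n_1<l\le n_2}\tau(l)\ge1$. By Lemma~\ref{lem:modulus}, if $N$ is large and $\bv\in\cB_N$, then all $|X_m|$ are at most $1$ on $[n_1,n_2]$.

Let $M_m\defeq\max(1,\max_{n_1\le n\le N}|X_m(n)|)$. Then $M_0=1$, and $M_d=1$ because $X_d=0$. It suffices to show that $M_m\le72^{d-m}M_{m-1}$ for $1\le m\le d$. We use downward induction, the case $m=d$ being clear.

Let $1\le m<d$, and suppose that $M_{m+1}\le LM_m$ with $L=72^{d-m-1}$. We may assume that $M_m>1$, so that $M_m=|X_m(n)|$ for some $n\in(n_2,N]$. Let $n'\ge n_1$ be the largest integer with
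\[
S\defeq\sum_{n'<l\le n}\tau(l)\ge\frac1{8L}.
\]
For $n'<l\le n$, the maximality of $n'$ and \eqref{eq:system} give
\[
|X_m(l)-X_m(n)|\le\frac{2(M_m+M_{m+1})}{8L}\le\frac{M_m}2 .
\]
So on $(n',n]$ the sequence $X_m$ has constant sign and $|X_m|\ge M_m/2$. Summing \eqref{eq:system} over this interval, we obtain
\[
2M_{m-1}\ge S\,(M_m/4-2M_{m-1}).
\]
Hence $M_m\le8(1+8L)M_{m-1}\le72LM_{m-1}$, as required.
\end{proof}

Now fix $i$. Multiplying the whole scale by $(-1)^n$ changes the sign of $z_1,\dots,z_d$, but affects neither $\omega_i$ nor $\rho_i$. So we assume that $z_i>0$. By Lemma~\ref{lem:modulus}, we may also enlarge the starting index freely.

\subsubsection*{Proof of the upper bound in Statement 1}
First eliminate all $s$ with $z_s<0$. In each step $\zeta_l<0$, so $P_l(n)$ is a convex combination of $P_{l-1}(n-1)$ and $P_{l-1}(n)$. Hence $\omega_i\le\omega_i'$, where $\omega_i'$ is the modulus of the new scale. By \eqref{eq:newrho}, $\rho_i'\le2^d\rho_i$ for large $N$. It therefore suffices to treat scales with all $z_s>0$, which we do by induction on $d$.

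Suppose that $i=d$, which includes the case $d=1$. Eliminate in the order $1,\dots,d$. By \eqref{eq:image},
\[
X_{d-1}(N)=(1+o(1))\,v_d\,h_d\prod_{s<d}\frac{z_d-z_s}{1-z_d},
\]
where the $o(1)$ does not depend on $\bv$. Since $1-z_d\le1-z_dz_s$, Lemma~\ref{lem:newman} gives $\omega_d\le(1+o(1))L_d\,\rho_d$.

Suppose that $i<d$. Eliminate the index $d$ first. Then $\kappa_1=1$, so $X_1=\sum_{s<d}v_sh_s'$. Lemma~\ref{lem:newman} gives $\omega_i\le L_d\,\omega_i'$, where the prime refers to the scale $h_1',\dots,h_{d-1}'$. By \eqref{eq:newrho}, $\rho_i'\le(1+o(1))\rho_i$. The induction hypothesis completes the bound.

\subsubsection*{Proof of the lower bound in Statement 1}
Let $\mathcal J=\{s_1,\dots,s_m\}$ be the set of $s\ne i$ for which $\varrho_{is}<1/3$ eventually. Since $\varrho_{is}\in\cH$, all other $s\neq i$ satisfy $\varrho_{is}\ge1/3$ eventually. Eliminate $\mathcal J$. The image $h_i'$ satisfies $0<Z(h_i')<1$, so $|h_i'|$ is increasing from some index $n_1$ on. We take $n_1$ so large that the eventual inequalities below hold for $n\ge n_1$.

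Given $N>n_1$, put $P_m\defeq h_i'/h_i'(N)$, so that $|P_m|\le1$ on $[n_1,N]$. We now undo the eliminations. Given $P_l$, form the linear combination with the same coefficients in the preceding family. Then add the multiple of the eliminated member that makes the sum vanish at $N$. The result $P_{l-1}$ satisfies \eqref{eq:rec} and $P_{l-1}(N)=0$. At the end we obtain $P_0=\bv\cdot\bh$ with $v_i=1/h_i'(N)$.

We bound $P_{l-1}$ on $[n_1,N]$ by downward induction on $n$. If $z_{s_l}>0$, then \eqref{eq:rec} is a convex combination, and so $\max|P_{l-1}|\le\max|P_l|$. If $z_{s_l}<0$, then $|z_{s_l}|\le\varrho_{is_l}<1/3$, so $|\zeta_l|\le1/2$. In this case \eqref{eq:rec} gives $\max|P_{l-1}|\le3\max|P_l|$. Let $q$ be the number of $s\in\mathcal J$ with $z_s<0$. By \eqref{eq:image},
\[
\omega_i(N)\ge\frac{3^{-q}}{|h_i'(N)|}\sim\frac{3^{-q}}{|h_i|}\prod_{s\in\mathcal J}\frac{1-z_s}{|z_i-z_s|}.
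\]

It remains to compare this with $\rho_i$. If $s\in\mathcal J$ and $z_s<0$, then $1-z_s\ge1-z_iz_s$. If $s\in\mathcal J$ and $z_s>0$, then
\[
1-z_iz_s\le2(1-z_s)+|z_i-z_s|\le2(1-z_s)+\tfrac13(1-z_iz_s),
\]
so $1-z_s\ge(1-z_iz_s)/3$. If $s\notin\mathcal J$, then $1\ge1/(3\varrho_{is})$. Thus, after distributing $3^{-q}$, every $s\ne i$ contributes a factor of at least $1/(3\varrho_{is})$. This proves that $\omega_i\ge(1-o(1))3^{1-d}\rho_i$.

\subsubsection*{Proof of Statement 2}
Put $t\defeq1-z_i$. It is non-summable, and $\sum_{n\le N}t(n)\le\log|h_i(N)|+O(1)$ because $t\le-\log z_i$. So if $Z(\kappa)=1+o(t)$, then $|\kappa|=|h_i|^{o(1)}$. We verify this hypothesis for $\kappa=\varrho_{is}$ and for $\kappa=z_i$. Both assertions then follow, since $h_i(N+1)=h_i(N)/z_i(N+1)$ and $z_i(N+1)\sim z_i(N)$.

Suppose that $t$ has a nonzero limit. Then so does $1-z_iz_s$. We know that $Z(z_i)\to1$ and, from the proof of Lemma~\ref{lem:elim}, that $Z(z_i-z_s)\to1$. Hence $Z(\kappa)=1+o(1)=1+o(t)$.

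Suppose that $t\to0$. Since $\kappa$ is bounded, by Lemma~\ref{lem:basic} it suffices to show that $\kappa t$ is non-summable. This is clear unless $\kappa=\varrho_{is}\to0$. In that case,
\[
|(1-z_iz_s)-(1-z_i^2)|\le|z_i-z_s|=o(1-z_iz_s),
\]
so $1-z_iz_s\sim2t$. Then $\kappa t\sim|1-z_s/z_i|/2$, which is non-summable.

\subsection{Proof of Theorem~\ref{thm:rCF}}\label{app:rCF}

Let $C$ be a bound for $R_N(\bv_N)$ and $R_N(\btheta)$. Choose $n_1\ge n_0$ such that
\begin{equation}\label{eq:n1}
C\bigl(|g_1(n)|+\dots+|g_p(n)|+r(n)\bigr)\le\tfrac14\qquad(n\ge n_1).
\end{equation}
For $\|\bv\|\le C$ and $n\ge n_1$, put $\ell(n;\bv)\defeq\by\cdot\bphi(n)+\log(1+\bc\cdot\bg(n))$. If $R_N(\bv)\le C$, the mean value theorem gives $|\log f(n)-\ell(n;\bv)|\le2Cr(n)$ on $[n_1,N]$. Hence
\begin{equation}\label{eq:twofits}
|\ell(n;\bv_N)-\ell(n;\btheta)|\le4Cr(n)\qquad(n_1\le n\le N).
\end{equation}

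\subsubsection*{Proof of Statement 1}
The sequence $\bv_N$ is bounded. Since $R_M$ is continuous and nondecreasing in $M$, every limit point $\bv$ satisfies $R_M(\bv)\le C$ for all $M$. So $\bv$ gives an expansion \eqref{eq:expansion} of $f$, and $\bv=\btheta$ by uniqueness.

For the second assertion, let $C$ be the constant that defines the class, let $N\ge n_1$, and let $\bv_N$ be a minimizer for a sequence $f$ in the class. Then $R_N(\bv_N)\le C$. Define $\tilde f(n)=f(n)$ for $n\le N$, and $\tilde f(n)=e^{\ell(n;\bv_N)}$ for $n>N$. The sequence $\tilde f$ belongs to the class and has parameter $\bv_N$. Any method gives the same $N$-th estimate for $f$ and $\tilde f$. So its error on one of them is at least $|y_{j,N}-\gamma_j|/2$.

\subsubsection*{Proof of Statement 2}
By \eqref{eq:twofits} and Lemmas~\ref{lem:modulus} and~\ref{lem:log}, the vector $(\Lambda(\bc_N)-\Lambda(\bbeta),\by_N-\bgamma)$ lies in a fixed multiple of $\cB_N$ for large $N$.

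\subsubsection*{Proof of Statement 3}
We linearize $\ell$ at a fixed point $\bv=(\bc,\by)$ with $\|\bv\|\le C$. Let $G\defeq1+\bc\cdot\bg$, so that $G\in\cH$ and $G\to1$. The gradient of $\ell(n;\cdot)$ at $\bv$ is $r\tilde{\bh}$, where $\tilde h_i=h_i/G$ for $i\le p$ and $\tilde h_i=h_i$ for $i>p$. This is a regular divergent scale, and we mark its quantities by a tilde.

By Lemma~\ref{lem:basic}, $Z(G)=1+o(t)$ for every non-summable $t\in\cH$. For $i<s$, apply this to $t=1-z_s/z_i$ and to $t=1-z_iz_s$. Both are non-summable, the latter because it is at least $1-|z_i|$. Both are therefore preserved up to $\sim$ when $z$ is replaced by $\tilde z$. It follows that
\begin{equation}\label{eq:samerho}
\tilde\rho_i\sim\rho_i\qquad(1\le i\le d).
\end{equation}

Next we control the linearization error on the whole range of data. For $\be\in\RR^d$, put $\|\be\|_M\defeq\max_{n_1\le n\le M}|\be\cdot\tilde{\bh}(n)|$. By Theorem~\ref{thm:closed} and \eqref{eq:samerho},
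\begin{equation}\label{eq:coeff}
|e_i|\le2K_d\,\rho_i(M)\,\|\be\|_M
\end{equation}
for all large $M$ and all $\be$. If $\|\bv+\be\|\le C$, then Taylor's theorem and \eqref{eq:n1} give
\[
\left|\frac{\ell(n;\bv+\be)-\ell(n;\bv)}{r(n)}-\be\cdot\tilde{\bh}(n)\right|
\le\frac1{r(n)}\Bigl(\sum_{i\le p}e_i\psi_i(n)\Bigr)^2
\le p\sum_{i\le p}e_i^2\,|\psi_i(n)|\,|h_i(n)| .
\]
For $i\le p$, the sequence $\psi_i$ is bounded, and $|h_i|$ eventually increases to infinity. So, for large $M$, we have $|h_i(n)|\le|h_i(M+1)|$ on $[n_1,M+1]$. By Statement~2 of Theorem~\ref{thm:closed},
\[
\rho_i(M)^2\,|h_i(M+1)|=|h_i(M)|^{-1+o(1)}\to0 .
\]
In view of \eqref{eq:coeff}, there is thus a sequence $\delta(M)\to0$, independent of $\be$, such that for large $M$
\begin{equation}\label{eq:quadratic}
\left|\frac{\ell(n;\bv+\be)-\ell(n;\bv)}{r(n)}-\be\cdot\tilde{\bh}(n)\right|\le\delta(M)\,\|\be\|_M^2\qquad(n_1\le n\le M+1).
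\end{equation}

For the upper bound, take $\bv=\btheta$ and $\be=\bv_N-\btheta$. Fix $M_0$ such that \eqref{eq:quadratic} holds and $\delta(M)(4C+1)^2\le1$ for all $M\ge M_0$. By \eqref{eq:twofits} and \eqref{eq:quadratic},
\[
\|\be\|_{M+1}\le4C+\delta(M)\,\|\be\|_M^2\qquad(M_0\le M<N).
\]
By Statement~1, $\|\be\|_{M_0}\le4C+1$ once $N$ is large. Induction on $M$ gives $\|\be\|_N\le4C+1$. Now \eqref{eq:coeff} yields $y_{j,N}-\gamma_j=O(\rho_{p+j}(N))$.

For the lower bound, take $C=1$ in \eqref{eq:n1}. Apply Lemma~\ref{lem:adversary} with $\cU=\{\|\bv\|<1\}$ and $\varepsilon=3^{-d}\rho_{p+j}$. Property (a) is clear. Given $\bv\in\cU$, let $\be_N$ maximize $e_{p+j}$ subject to $\|\be\|_N\le1$. Then $\be_N\to\mathbf0$ by Lemma~\ref{lem:modulus}. By Theorem~\ref{thm:closed} and \eqref{eq:samerho}, $e_{p+j,N}\ge3^{-d}\rho_{p+j}(N)$ for large $N$. Finally, \eqref{eq:quadratic} gives
\[
|\ell(n;\bv\pm\be_N)-\ell(n;\bv)|\le(1+\delta(N))\,r(n)\le2r(n)\qquad(n_1\le n\le N)
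\]
for large $N$. So property (b) holds, and $\rho_{p+j}$ is the optimal rate.

\end{document}
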